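# The maximum entropy method forgets its default model near the reconstruction limit for binary signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** A reconstruction by the maximum entropy method (MEM) is often checked by repeating it with other default models. We ask whether agreement between the results indicates that they are correct. We consider binary signals of length $N$ with a positive fraction of zeros, noiseless Gaussian measurements, and the constraint $0\le x_i\le1$. Suppose that $k=o(N)$ measurements are missing for exact recovery. Put $L=\log(N/k)$ and $\varepsilon_c=(e^\gamma L)^{-1/2}$, where $\gamma$ is Euler's constant. We prove that if $\varepsilon$ exceeds $\varepsilon_c$ by a fixed factor, then with probability tending to one all default models in $[\varepsilon,1]^N$ give asymptotically the same image. Among all signals consistent with the data, this image is the farthest from the truth, and its mean squared error is $(1+o(1))/(4L)$. The threshold $\varepsilon_c$ is sharp, and the results hold down to $k=1$. They rest on a variance bound for the difference between the phase transitions of any two nested pointed convex cones.

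## I. Introduction

Among the signals that fit a set of observations, MEM selects the one closest in relative entropy to a default model. It is a standard tool in imaging and analytic continuation [1,2]. Because the default model is a guess, users often vary it and take the spread of the results as an indication of the systematic error [3,4].

The error of MEM has been studied for nearly black objects [5] and in the limits of small noise and of an accurate default model [6]. Hitomi and Ohzeki [7] treated binary signals and Gaussian measurements by the replica method. They found success and failure phases, reported that small errors in the default model can cause failure, and compared MEM with $L_1$-norm regularization.

The location of such transitions is understood rigorously [8–10]. It is the statistical dimension of a convex cone, and the fluctuations for a single cone have been studied in detail [10–14]. For binary signals they amount to about $\sqrt N$ measurements. On the failure side, a cavity calculation for $L_1$ minimization predicts an error of inverse-logarithmic form when the nonzero entries are bounded away from zero [15]. When measurements arrive one at a time, the moment of exact recovery can be detected [16]. These results do not say what MEM returns shortly before that moment, or how the default model affects it.

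In this paper we show that near the transition MEM can be insensitive to the default model and still be as wrong as the data allow. Fix $\varepsilon\in(0,1]$ and stop one measurement before exact recovery. All default models in $[\varepsilon,1]^N$, even those chosen with knowledge of the signal and the matrix, give the same error vector up to a relative difference $N^{-1/8+o(1)}$. Rounding the result leaves $N^{3/4+o(1)}$ entries wrong. The next measurement makes every one of these reconstructions exact. We also determine how small $\varepsilon$ must be for the default model to matter, and the single number through which it then acts.

The main difficulty is that a single measurement is far below the width of the transition. We overcome it by showing that the transitions of two nested cones fluctuate together.

Section II gives the setting and the geometric tools. Section III states the results on MEM and applies them to the two default models of Ref. [7]. Section IV treats $L_1$-norm regularization, and Sec. V concludes. The longer proofs are in the appendices.

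## II. Method

### A. Problem settings

Let $x^0\in\{0,1\}^N$ have its zeros on $I_0$ and its ones on $I_1$. Put $N_0=|I_0|$ and $\rho=|I_1|/N$, and assume $\rho\le\rho_0$ for a constant $\rho_0<1$. Let $a_1,a_2,\dots$ be independent standard Gaussian vectors in $\mathbb R^N$, and let $A_M$ have rows $a_1,\dots,a_M$.

We call $x$ *consistent* if $x\in[0,1]^N$ and $A_Mx=A_Mx^0$. For a default model $w\in(0,1]^N$, the MEM reconstruction $\hat x_w$ is the consistent signal that minimizes

$$-S(x;w)=\sum_i\Big(x_i\log\frac{x_i}{w_i}-x_i+w_i\Big).$$

We write $|\cdot|$ for the Euclidean norm and $\mathrm{MSE}(x)=|x-x^0|^2/N$.

Set $h_i=|x_i-x^0_i|$, and change the signs of the columns in $I_1$, which preserves the law of the matrix. Consistent signals then correspond to $h\in[0,1]^N\cap\ker A_M$, and $S(x^0;w)-S(x;w)$ equals

$$J(h)=\sum_{I_0}(h_i\log h_i-h_i)-\langle b,h\rangle+\sum_{I_1}r(h_i).\tag{1}$$

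Here $b_i=\log w_i$ on $I_0$ and $b_i=-\log w_i$ on $I_1$. The function $r(y)=(1-y)\log(1-y)+y$ satisfies $0\le r(y)\le y^2$.

Let $T$ be the least $M$ for which $x^0$ is the only consistent signal. By Wendel's theorem [17], $T-1$ has the law $\mathrm{Bin}(N-1,\tfrac12)$; see also [8,9]. The following fact is an instance of the classical principle that entropy minimizers have maximal support [18].

**Proposition 1.** *Almost surely, for all $M$ and all $w\in(0,1]^N$, we have $\hat x_w=x^0$ if and only if $M\ge T$.*

*Proof.* The case $M\ge T$ is clear. If $M<T$, then $\ker A_M$ contains a nonzero $h\ge0$. Suppose it contained no strictly positive vector. Stiemke's lemma would give a nonzero $z\ge0$ in the row space, with support disjoint from that of $h$. By general position these supports have sizes at least $N-M+1$ and $M+1$, a contradiction. So we may take $h>0$. Then $J(\tau h)=\tau\log\tau\sum_{I_0}h_i+O(\tau)<0$ for small $\tau>0$. ∎

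Exact recovery therefore sets in at $\alpha=M/N=1/2$ for every positive default model. The shift of the transition with $\rho$ reported for the deviation model in Ref. [7] does not describe exact recovery.

From now on, fix a sequence $k=k_N\ge1$ with $k/N\to0$, and let $M$ satisfy

$$(T-M)/k\to1\quad\text{in probability}.\tag{2}$$

One example is $M=T-k$. Another is a deterministic $M$ with $\sqrt N\ll k=N/2-M\ll N$. Define

$$L=\log\frac Nk,\qquad \zeta^2=\frac kN+\frac{\log N}{\sqrt N},\qquad \varepsilon_c=\frac1{\sqrt{e^\gamma L}}.$$

Then $\log(1/\zeta)\le L/2$, and $\zeta L^q\to0$ for every fixed $q$. All asymptotic statements about random quantities hold with probability tending to one as $N\to\infty$.

### B. Deviation model and flipping model

The deviation model of Ref. [7] has $w_i=1$ on $I_1$ and $w_i=\varepsilon$ on $I_0$. The flipping model is obtained by flipping each entry of $x^0$ independently with probability $\eta$. An entry $w_i=0$ forces $x_i=0$ and can make the problem infeasible, so we replace the zeros of the flipping model by $\varepsilon$. Both models then belong to $[\varepsilon,1]^N$.

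### C. Geometric analysis

For a closed convex cone $K\subset\mathbb R^N$, let $\Pi_K$ be the projection onto $K$, and let $g$ be a standard Gaussian vector. Define the statistical dimension and the transition time by

$$\delta(K)=\mathbb E|\Pi_Kg|^2,\qquad T_K=\min\{M:K\cap\ker A_M=\{0\}\}.$$

Thus $T=T_{\mathbb R_+^N}$.

Suppose that $K$ is nonzero and *pointed*, meaning that it contains no line. Its intrinsic volumes $v_0,\dots,v_N$ form a probability distribution with mean $\delta(K)$ and with mass $1/2$ on the odd integers. The Crofton formula states that $\mathbb P(T_K>M)=2(v_{M+1}+v_{M+3}+\cdots)$ [10, Sec. 5]. Summing over $M\ge0$ gives

$$\mathbb E\,T_K=\delta(K)+\tfrac12 .\tag{3}$$

Our main tool concerns two cones cut by the same measurements.

**Theorem 1.** *Let $C\subset K$ be nonzero pointed closed convex cones. Put $\Delta=\delta(K)-\delta(C)$ and $\ell=\log(2+\delta(K))$. Then $T_K-T_C$ is nonnegative, has mean $\Delta$, and satisfies*

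$$\operatorname{Var}(T_K-T_C)\le c\,\ell\,(\Delta+\ell)$$

*with an absolute constant $c$.*

Applied to the two cones separately, the results of [10–14] determine $T_K-T_C$ only up to the fluctuations of the individual times. These are of order $\sqrt N$ for the orthant. Theorem 1 gives $\sqrt{\Delta\log N}+\log N$. The linear dependence of the variance on $\Delta$ cannot be improved, since a ray inside the orthant gives variance $\Delta/2$.

The second tool describes the shape of the errors. Let $\mu=1/\sqrt{2\pi}$ and $\kappa=(\log2-\gamma)/2$, and let $\bar\Phi$ be the standard Gaussian upper tail. Every nonzero error can be written as $h=\tau u$, with an *amplitude* $\tau>0$ and a *shape* $u$ in

$$U=\Big\{u\ge0:\ \sum_iu_i=\mu N,\ A_Mu=0\Big\}.$$

**Lemma 1.** *Uniformly over $u,u'\in U$ and $s\ge2$,*

$$|u|^2=\tfrac12N+O(\zeta N),\qquad |u-u'|^2=O(\zeta N),\tag{4}$$

$$\sum_{I_0}u_i=\mu N_0+O(\zeta N),\qquad\sum_{I_0}u_i\log u_i=\kappa\mu N_0+O(\sqrt\zeta N),\tag{5}$$

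$$N\bar\Phi(s+1)-O(\zeta^2N)\le\#\{i:u_i>s\}\le\#\{i:u_i\ge s\}\le N\bar\Phi(s-1)+O(\zeta^2N).\tag{6}$$

*Moreover, for any one deterministic sequence of vectors $b$, uniformly over $u\in U$,*

$$\langle b,u\rangle=\mu\sum_ib_i+O\big(\zeta N\max_i|b_i|\big).\tag{7}$$

Theorem 1 and Lemma 1 are proved in Appendices A and B.

## III. Phase diagram

### A. The farthest consistent signal

Let $x^*$ be a consistent signal that maximizes $\sum_i|x_i-x_i^0|$. By Eq. (4), it also maximizes the MSE up to a factor $1+O(\zeta)$.

**Theorem 2.** *In the setting of Sec. II A,*

$$\frac1{4\,\mathrm{MSE}(x^*)}=L+O(\log L).$$

*If also $k/\log N\to\infty$, then*

$$\frac1{4\,\mathrm{MSE}(x^*)}=L-\tfrac32\log L-\tfrac12\log(4\pi)+o(1).$$

*For every sequence $1\le k=o(N)$, rounding $x^*$ to a nearest binary vector leaves $N(k/N)^{1/4+o(1)}$ entries wrong.*

The inverse logarithm is the form predicted for $L_1$ minimization in Ref. [15], where $N\to\infty$ is taken first. The proof is in Appendix C.

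### B. Dependence on the default model

**Theorem 3.** *In the setting of Sec. II A, let $\varepsilon=\varepsilon_N\in(0,1]$ satisfy $\sqrt\zeta\log(1/\varepsilon)\to0$.*

*(a) There are random numbers $\theta_w\in(0,1]$ such that, simultaneously for all $w\in[\varepsilon,1]^N$,*

$$|\hat x_w-x^0-\theta_w(x^*-x^0)|=o\big(\theta_w|x^*-x^0|\big).$$

*The set of all these reconstructions is within Hausdorff distance $o(|x^*-x^0|)$ of the segment*

$$\{x^0+\theta(x^*-x^0):\ \min(1,\varepsilon/\varepsilon_c)\le\theta\le1\}.$$

*(b) If $\varepsilon\ge(1+c)\varepsilon_c$ for a fixed $c>0$, then*

$$\sup_{w\in[\varepsilon,1]^N}|\hat x_w-x^*|=O(\sqrt\zeta L)\,|x^*-x^0|,$$

*and all conclusions of Theorem 2 hold for $\hat x_w$, uniformly in $w$.*

*(c) If $w\in[\varepsilon,1]^N$ is independent of the measurement vectors, then*

$$\mathrm{MSE}(\hat x_w)=\frac{1+o(1)}4\min\Big\{e^\gamma W^2,\frac1L\Big\},\qquad W=\bigg(\frac{\prod_{I_0}w_i}{\prod_{I_1}w_i}\bigg)^{1/N_0}.$$

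The proof is in Appendix D. Part (a) gives the fraction of the worst-case error that varying the default model can reveal:

$$\frac{\sup_{w,w'\in[\varepsilon,1]^N}|\hat x_w-\hat x_{w'}|}{|x^*-x^0|}=\Big(1-\frac\varepsilon{\varepsilon_c}\Big)_++o(1).$$

The failure region near the transition thus divides at $\varepsilon=\varepsilon_c$, independently of $\rho$. Since $\varepsilon_c\to0$, every fixed $\varepsilon$ eventually lies on the side where this fraction vanishes.

The mechanism is as follows. The consistent signals form a thin needle from $x^0$ to $x^*$, with entries of typical size $L^{-1/2}$ in the error. The infinite slope of $x\log x$ at zero pushes MEM along the needle, away from the truth. Only a default model with entries as small as about $L^{-1/2}$ can stop it before the far end.

### C. Deviation model

Here $W=\varepsilon$. Under the assumptions of Theorem 3,

$$\mathrm{MSE}=\frac{1+o(1)}4\min\{e^\gamma\varepsilon^2,1/L\}.$$

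For fixed $\varepsilon<1$ this default model identifies every entry of $x^0$, yet MEM returns asymptotically the worst consistent signal.

### D. Flipping model

The numbers of entries equal to $\varepsilon$ in $I_0$ and $I_1$ are binomial, with means $(1-\rho)(1-\eta)N$ and $\rho\eta N$. Their fluctuations are of order at most $\sqrt N$, and $\log(1/\varepsilon)=o(\sqrt N)$. Hence, under the assumptions of Theorem 3,

$$\mathrm{MSE}=\frac{1+o(1)}4\min\big\{e^\gamma\varepsilon^{2(1-\rho-\eta)/(1-\rho)},\,1/L\big\}.$$

For fixed $\rho$ and $\eta$, lowering $\varepsilon$ can therefore reduce the leading error exactly when $\eta<1-\rho$. This gives an explicit form, near the transition, to the asymmetry between $\rho$ and $1-\rho$ observed in Ref. [7].

## IV. Comparison with $L_1$-norm regularization

Let $\tilde x$ be any consistent signal of least $L_1$ norm.

**Corollary 1.** *Fix $c>0$. In the setting of Sec. II A, if $\rho\le\frac12-c$, then $\tilde x=x^0$. If $\rho\ge\frac12+c$, then $|\tilde x-x^*|=O(\sqrt\zeta)\,|x^*-x^0|$.*

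*Proof.* By Eq. (5), a consistent signal with error $\tau u$ satisfies

$$|x|_1-|x^0|_1=\tau\mu N\big(1-2\rho+O(\zeta)\big).$$

In the first case this is positive for every $\tau>0$. In the second case a minimizer has at least $1-O(\zeta)$ times the largest amplitude, and Eq. (4) finishes the proof. ∎

For dense signals and $\varepsilon\ge(1+c)\varepsilon_c$, the two methods thus return asymptotically the same wrong image. This is consistent with the comparable accuracy found in the dense region in Ref. [7].

## V. Conclusion

For binary signals with noiseless Gaussian measurements, and with $o(N)$ measurements missing, agreement between default models does not show that MEM is correct. Above the sharp floor $\varepsilon_c$ they all lead to the farthest consistent signal. Below it, within the range of Theorem 3, the default model changes the size of the error but not its direction.

These results are asymptotic, and several corrections decay only as powers of $1/L$, so they may be substantial at moderate $N$. We have not treated noise or non-Gaussian matrices. We also do not know whether the logarithms in Theorem 1 are necessary.

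## Appendix A: Derivation of Theorem 1

We write $\|\cdot\|_q$ for the $L^q$ norm. Constants $c$ are absolute, and constants $c_q$ depend only on $q$. Nonnegativity is clear, and the mean follows from Eq. (3).

It suffices to treat polyhedral cones. Indeed, take polyhedral cones $C^{(n)}\subset K^{(n)}$ decreasing to $C$ and $K$. They are pointed for large $n$. By compactness of the sphere, their transition times converge to $T_C$ and $T_K$. These times are at most $N$, so all moments converge. By Eq. (3), so do the statistical dimensions.

### 1. The effect of one measurement

**Lemma 2.** *Let $Q$ be a polyhedral cone with $d=\delta(Q)\ge1$. Let $g,a$ be independent standard Gaussian vectors, and put $p=\Pi_Qg$ and $D=|p|^2-|\Pi_{Q\cap a^\perp}g|^2$. Then*

$$\big\|D-\langle a,p\rangle^2/d\big\|_2\le c\,d^{-1/2}.$$

*Proof.* Define

$$\varphi(s)=|\Pi_Q(g+sa)|^2=\max_{h\in Q}\big(2\langle g+sa,h\rangle-|h|^2\big).\tag{A1}$$

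This function is convex, with Lipschitz derivative $\varphi'(s)=2\langle a,\Pi_Q(g+sa)\rangle$. If $\varphi'(s)=0$, the maximizer lies in $a^\perp$, and so $\varphi(s)-\varphi(0)=-D$.

Outside finitely many hyperplanes, $\Pi_Q$ agrees near $x$ with the orthogonal projection $P_x$ onto the span of a face. Hence $\varphi''(s)=2|P_{g+sa}\,a|^2$ for almost every $s$.

Fix $s$. The vectors $g'=(g+sa)/\sqrt{1+s^2}$ and $a'=(a-sg)/\sqrt{1+s^2}$ are independent standard Gaussians, and

$$|P_{g+sa}\,a|^2=\frac{|P_{g'}a'|^2+2s\langle a',\Pi_Qg'\rangle+s^2|\Pi_Qg'|^2}{1+s^2}.$$

The rank of $P_{g'}$ has the law $(v_j)$, so $|P_{g'}a'|^2$ is a mixture of $\chi^2_j$ laws with weights $v_j$. By the Gaussian Steiner formula [11], $|\Pi_Qg'|^2$ has the same law. Since $|\Pi_Qg'|$ is 1-Lipschitz with second moment $d$, Gaussian concentration gives $\||\Pi_Qg'|^2-d\|_q\le c_q\sqrt d$. Also $\|\langle a',\Pi_Qg'\rangle\|_q\le c_q\sqrt d$. Therefore

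$$\big\||P_{g+sa}\,a|^2-d\big\|_q\le c_q\sqrt d\qquad\text{for every }s.$$

Put $\psi(\sigma)=\varphi(\sigma/\sqrt d)-\varphi(0)$ and $X=\langle a,p\rangle/\sqrt d$. Then $\psi'(0)=2X$ and $\psi''(\sigma)=2+2e(\sigma)$, where $\|e(\sigma)\|_q\le c_qd^{-1/2}$. Let

$$R=|X|+1,\qquad Y=(1+R^2)\int_{\mathbb R}\frac{|e(\sigma)|}{1+\sigma^2}\,d\sigma .$$

We have $\|R\|_q\le c_q$. The Minkowski and Hölder inequalities give $\|Y\|_q\le c_qd^{-1/2}$. For $|\sigma|\le R$,

$$|\psi'(\sigma)-2X-2\sigma|\le2Y,\qquad|\psi(\sigma)-2X\sigma-\sigma^2|\le2RY.$$

If $Y<1$, then $\psi'$ vanishes somewhere in $(-R,R)$. The minimum of $\psi$ on that interval is then $-D$, and $|D-X^2|\le2RY$. Since always $0\le D\le|p|^2$, in all cases

$$|D-X^2|\le2RY+(|p|^2+X^2)Y^3 .$$

By Hölder's inequality, the right side has $L^2$ norm at most $cd^{-1/2}$. ∎

### 2. Two cones and one measurement

For a pointed polyhedral cone $Q$, let $m(Q)=\mathbb E\,T_Q$. This equals $\delta(Q)+\frac12$ if $Q\ne\{0\}$, and $0$ otherwise. Define

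$$\xi_Q(a)=m(Q\cap a^\perp)-m(Q)+\mathbf 1\{Q\ne\{0\}\}.$$

Suppose $d=\delta(Q)\ge1$. If $Q\cap a^\perp=\{0\}$, then $\langle a,\cdot\rangle$ has constant sign on the convex set $Q\setminus\{0\}$. Hence $\Pi_Qa=0$ or $\Pi_Q(-a)=0$. By Chebyshev's inequality, this has probability at most $c/d$. Averaging Lemma 2 over $g$ therefore gives

$$\big\|\xi_Q-1+\mathbb E_g\langle a,p\rangle^2/d\big\|_2\le cd^{-1/2}.\tag{A2}$$

In particular $\|\xi_Q\|_2\le c$. This bound also holds for $d<1$, where $|\xi_Q|\le1$.

Let $Q'\subset Q$ be a polyhedral cone with $d'=\delta(Q')$. We claim that

$$\mathbb E(\xi_Q-\xi_{Q'})^2\le c\,\frac{d-d'+1}{d+1}.\tag{A3}$$

If $d<2$ or $d'<d/2$, the fraction is at least $1/3$, and the claim follows from the preceding bound.

Otherwise put $p'=\Pi_{Q'}g$. Strong concavity of the objective in Eq. (A1) at $s=0$ gives $|p-p'|^2\le|p|^2-|p'|^2$. Thus $\mathbb E|p-p'|^2\le d-d'$, while $\mathbb E|p+p'|^2\le4d$. Now write

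$$\frac{\langle a,p\rangle^2}d-\frac{\langle a,p'\rangle^2}{d'}=\frac{\langle a,p-p'\rangle\langle a,p+p'\rangle}d-\frac{d-d'}{dd'}\langle a,p'\rangle^2 .$$

For any vector $v(g)$, Minkowski's inequality gives $\|\mathbb E_g\langle a,v\rangle^2\|_2\le\sqrt3\,\mathbb E|v|^2$. Apply Cauchy–Schwarz first in $g$ and then in $a$. The $g$-average of the first term has second moment at most $12(d-d')/d$. That of the second term has second moment at most $3(d-d')^2/d^2$. Together with Eq. (A2) for both cones, this proves Eq. (A3).

### 3. Summation over the measurements

Let $\mathcal F_j$ be generated by $a_1,\dots,a_j$. Put $K_j=K\cap\ker A_j$, $C_j=C\cap\ker A_j$, $d_j=\delta(K_j)$, and $G=T_K-T_C$. We have

$$\mathbb E[T_K\mid\mathcal F_j]=\min(j,T_K)+m(K_j),$$

and likewise for $C$. So the martingale $\mathbb E[G\mid\mathcal F_j]$ has increments $\xi_{K_j}(a_{j+1})-\xi_{C_j}(a_{j+1})$, which vanish for $j\ge T_K$. Moreover,

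$$d_j-\delta(C_j)\le m(K_j)-m(C_j)\le\mathbb E[G\mid\mathcal F_j].$$

Equation (A3) and the orthogonality of the increments yield

$$\operatorname{Var}G\le c\,\mathbb E[(G+1)V],\qquad V=\sum_{j\ge0}s_j,\quad s_j=\frac{\mathbf 1\{j<T_K\}}{d_j+1}.\tag{A4}$$

To bound $V$, fix $n$ and $i\ge0$. Let $\sigma$ be the first $j\ge n$ with $d_j+1<2^{i+1}$. At most $(T_K-\sigma)_+$ indices $j\in[n,T_K)$ satisfy $2^i\le d_j+1<2^{i+1}$. Given $\mathcal F_\sigma$, this bound has mean $m(K_\sigma)<2^{i+1}$. These indices therefore contribute at most $2$ to $\mathbb E[\sum_{j\ge n}s_j\mid\mathcal F_n]$.

Only $i\le\log_2(\delta(K)+1)$ can occur, so $\mathbb E[\sum_{j\ge n}s_j\mid\mathcal F_n]\le c\ell$. Consequently

$$\mathbb EV^2\le2\sum_n\mathbb E\Big[s_n\sum_{j\ge n}s_j\Big]\le2(c\ell)^2 .$$

Cauchy–Schwarz in Eq. (A4) gives $\operatorname{Var}G\le c\ell\,(\Delta+1+\sqrt{\operatorname{Var}G})$. Solving this inequality proves Theorem 1. ∎

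## Appendix B: Derivation of Lemma 1

We use Gordon's inequality in the following form [19,20]. For deterministic $M_0$ and a compact set $B\subset\mathbb R^N$,

$$\mathbb P(\exists u\in B:A_{M_0}u=0)\le2\,\mathbb P\big(\exists u\in B:\langle g,u\rangle\ge|g'||u|\big),\tag{B1}$$

where $g\in\mathbb R^N$ and $g'\in\mathbb R^{M_0}$ are independent standard Gaussians. Its use to control empirical distributions is standard; see [21].

Take $M_0=\lfloor N/2-2\zeta^2N\rfloor$. By Eq. (2) and the law of $T$, we have $M\ge M_0$ with probability tending to one. On that event $U\subset\ker A_{M_0}$.

Let $g_+$ be the positive part of $g$. A coordinate $y$ of $g_+$ has $\mathbb Ey=\mu$, $\mathbb Ey^2=\frac12$, and

$$\mathbb E\,y\log y=\frac\mu2\int_0^\infty e^{-z}\log(2z)\,dz=\kappa\mu.$$

Let $E$ be the set of vectors $v\ge0$ with the following properties:

- Each of $|v|^2$, $\sum_iv_i$, $\sum_{I_0}v_i$, $\sum_{I_0}v_i\log v_i$, and $\#\{i:v_i>s\}$ for all $s>0$, is within $\zeta^2N$ of its expectation at $v=g_+$.
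- The same holds for $\langle b,v\rangle$, with tolerance $\zeta^2N\max_i|b_i|$.

Since $\zeta^2N\ge\sqrt N\log N$, the Chebyshev and Dvoretzky–Kiefer–Wolfowitz inequalities show that, with probability tending to one, $g_+\in E$ and $|g'|^2\ge N/2-3\zeta^2N$.

On this event, suppose that $u\ge0$, $\sum_iu_i=\mu N$, and $\langle g,u\rangle\ge|g'||u|$. Then $\langle g_+,u\rangle\ge(1-O(\zeta^2))|g_+||u|$. So $\tilde u=u|g_+|/|u|$ satisfies $|\tilde u-g_+|=O(\zeta\sqrt N)$. Comparing coordinate sums gives $u=(1+O(\zeta))\tilde u$. Hence $|u-g_+|\le c\zeta\sqrt N$ for an absolute constant $c$.

Apply Eq. (B1) to the set of $u\ge0$ with $\sum_iu_i=\mu N$ and $\operatorname{dist}(u,E)\ge2c\zeta\sqrt N$. It follows that every $u\in U$ is within $2c\zeta\sqrt N$ of some $v\in E$.

The first estimates in Eqs. (4) and (5), and Eq. (7), now follow from Cauchy–Schwarz. The second estimate in Eq. (5) follows from

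$$|x\log x-y\log y|\le c\big(|x-y|^{1/2}+(x+y)|x-y|\big),\qquad x,y\ge0.$$

Equation (6) holds because $|u_i-v_i|\ge1$ for only $O(\zeta^2N)$ indices. Finally, $U$ is convex, so

$$|u-u'|^2=2|u|^2+2|u'|^2-4\Big|\frac{u+u'}2\Big|^2=O(\zeta N).\qquad∎$$

## Appendix C: Derivation of Theorem 2

Write the error of $x^*$ as $\tau^*u^*$, so that $\tau^*$ is the largest amplitude of a consistent signal. For $t\ge\mu$, define

$$C_t=\Big\{h\ge0:\ \max_ih_i\le\frac t{\mu N}\sum_ih_i\Big\},\qquad G_t=T-T_{C_t}.$$

The cone $C_t$ is convex, closed, pointed and nonzero. A shape $u$ belongs to it exactly when $u/t\in[0,1]^N$. Therefore

$$\tau^*\ge1/t\iff M<T_{C_t}\iff G_t<T-M.\tag{C1}$$

For a standard Gaussian variable $g_1$, let

$$F(t)=\mathbb E(g_1-t)_+^2=(1+o(1))\sqrt{2/\pi}\;t^{-3}e^{-t^2/2}\qquad(t\to\infty).$$

**Lemma 3.** *If $t\to\infty$ and $t\le2\sqrt{\log N}$, then $\delta(\mathbb R^N_+)-\delta(C_t)=(1+o(1))NF(t)$.*

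*Proof.* Write $g=g_+-g_-$. Since $|\Pi_Cg|^2=|g|^2-\operatorname{dist}(g,C)^2$ for any closed convex cone $C$, the difference of statistical dimensions is the mean of

$$H=\min_{h\in C_t}\big(|h-g_+|^2+2\langle g_-,h\rangle\big).$$

Put $\nu=t^{-3}$, $t_\pm=(1\pm\nu)t$, and $H_\pm=\sum_i(g_i-t_\pm)_+^2$. Then $\mathbb EH_\pm=(1+o(1))NF(t)$. By Gaussian concentration, outside an event of probability at most $3e^{-c\nu^2N}$,

$$\sum_i\min((g_i)_+,t_-)\ge(1-\nu)\mu N,\qquad\sum_i(g_i)_+\le(1+\tfrac\nu2)\mu N,\qquad \sqrt{H_+}\le\tfrac12\nu\mu\sqrt N.$$

Assume these three bounds. The first shows that the vector $\min(g_+,t_-)$ lies in $C_t$, so $H\le H_-$.

Conversely, let $h\in C_t$. If $|h-g_+|\ge\frac12\nu\mu\sqrt N$, then $|h-g_+|^2\ge H_+$. Otherwise $\sum_ih_i\le(1+\nu)\mu N$, so $\max_ih_i\le t_+$, and again $|h-g_+|^2\ge H_+$. Thus $H_+\le H\le H_-$.

All three variables are at most $|g|^2$, so the exceptional event contributes $O(Ne^{-c\nu^2N/2})$ to their means. This is $o(NF(t))$, because $\nu^2\ge(4\log N)^{-3}$ and $NF(t)\ge N^{-2}$ for large $N$. ∎

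For $z=o(N)$, define $t(z)$ by $NF(t(z))=z$. The asymptotic form of $F$ gives

$$\tfrac12t(z)^2=\log\frac Nz-\tfrac32\log\log\frac Nz-\tfrac12\log(4\pi)+o(1).\tag{C2}$$

For the values of $z$ used below, Lemma 3 and Theorem 1 give

$$\mathbb EG_{t(z)}=(1+o(1))z,\qquad\operatorname{Var}G_{t(z)}=O\big((z+\log N)\log N\big).$$

In particular, $G_{t(z)}/z\to1$ in probability whenever $z/\log N\to\infty$.

For $z=k/L$, Markov's inequality gives $G_{t(z)}<k/2$ with probability tending to one. For $z=kL^2$ we have $z=o(N)$ and $z/\log N\to\infty$, so $G_{t(z)}>2k$ with probability tending to one. By Eqs. (2) and (C1),

$$t(kL^2)<1/\tau^*\le t(k/L).$$

Equation (4) gives $\mathrm{MSE}(x^*)=\tau^{*2}(\frac12+O(\zeta))$. The first claim of Theorem 2 now follows from Eq. (C2). In particular,

$$\tau^*=(1+o(1))(2L)^{-1/2}.\tag{C3}$$

If $k/\log N\to\infty$, the same argument applies with $z=(1\pm\beta)k$ for every fixed $\beta\in(0,1)$. Letting $\beta\downarrow0$ proves the second claim.

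For the last claim, consider any error $\tau u$ with $u\in U$ and $\tau=(1+o(1))\tau^*$. Rounding is wrong where $u_i>s=1/(2\tau)$ and correct where $u_i<s$. By Eq. (C3), $\bar\Phi(s\pm1)=e^{-L/4+o(L)}$, whereas $\zeta^2=O(e^{-L/3})$. Equation (6) therefore gives $Ne^{-L/4+o(L)}$ wrong entries. ∎

## Appendix D: Derivation of Theorem 3

Let $\Lambda=\log(1/\varepsilon)$, so that $|b_i|\le\Lambda$. Define

$$\log\tau_w=\frac{\langle b,u^*\rangle}{\mu N_0}-\kappa,\qquad\theta_w=\min(1,\tau_w/\tau^*).$$

Then $|\log\tau_w|=O(1+\Lambda)$. By Proposition 1 the error of $\hat x_w$ is nonzero, and we write it as $\hat\tau\hat u$. The estimates in parts (a) and (b) are uniform over $w\in[\varepsilon,1]^N$.

**Part (a).** By Eq. (4), $\langle b,u-u^*\rangle=O(\Lambda\sqrt\zeta N)=o(N)$ for $u\in U$. For a consistent error $\tau u$, the last sum in Eq. (1) is $O(\tau^2N)$, and $\tau\le\tau^*=o(1)$. Equation (5) then gives

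$$\frac{J(\tau u)}{\mu N_0\tau}=(1+O(\zeta))\log\frac\tau{\tau_w}-1+o(1).\tag{D1}$$

Put $\tau_1=\min(\tau_w,\tau^*)$, $\lambda=\log(\tau_w/\tau_1)\ge0$, and $s=\hat\tau/\tau_1$. Since $\lambda=O(1+\Lambda+\log L)$, we have $\zeta\lambda=o(1)$. The error $\tau_1u^*$ is consistent, so $J(\hat\tau\hat u)\le J(\tau_1u^*)$. By Eq. (D1), this reads

$$(1+O(\zeta))\,s\log s-s+1+\lambda(1-s)\le o(1)(1+s).$$

If $\lambda>0$, then $\tau_1=\tau^*$ and $s\le1$. Thus $\lambda(1-s)\ge0$ in every case. The inequality forces $s$ to be bounded, and then $s\log s-s+1=o(1)$. Hence $s\to1$, that is,

$$\hat\tau=(1+o(1))\theta_w\tau^*.$$

Together with $|\hat u-u^*|=O(\sqrt\zeta)|u^*|$, this proves the first assertion.

We have $b_i\ge\log\varepsilon$ on $I_0$ and $b_i\ge0$ on $I_1$. So Eq. (5) gives $\tau_w\ge(1-o(1))e^{-\kappa}\varepsilon$. Equation (C3) can be written as $\tau^*=(1+o(1))e^{-\kappa}\varepsilon_c$. Therefore

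$$\tau_w/\tau^*\ge(1-o(1))\,\varepsilon/\varepsilon_c.\tag{D2}$$

For the deviation model with parameter $\varepsilon'\in[\varepsilon,1]$, the same computation gives $\tau_w/\tau^*=(1+o(1))\varepsilon'/\varepsilon_c$, uniformly in $\varepsilon'$. These models approximate every point of the stated segment, which completes part (a).

**Part (b).** Now $\Lambda=O(\log L)$, and $\hat\tau=(1+o(1))\tau^*$ by part (a). Let $j(\tau)=J(\tau u^*)$. Its derivative is

$$j'(\tau)=\log\tau\sum_{I_0}u_i^*+\sum_{I_0}u_i^*\log u_i^*-\langle b,u^*\rangle+\sum_{I_1}u_i^*\,r'(\tau u_i^*),$$

where $r'(y)=-\log(1-y)$.

Let $0<\tau\le(1-\zeta)\tau^*$. Indices with $\tau^*u_i^*\le\frac12$ contribute at most $2\tau|u^*|^2=o(N)$ to the last sum. By Appendix C, there are at most $Ne^{-L/4+o(L)}$ other indices. Each contributes at most $\log(1/\zeta)/\tau^*=O(L^{3/2})$. So the last sum is $o(N)$, and Eqs. (5) and (D2) give

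$$j'(\tau)=\mu N_0\Big[(1+O(\zeta))\log\frac\tau{\tau_w}+o(1)\Big]\le-c'N\tag{D3}$$

for a constant $c'>0$.

Next we compare the shapes $u^*$ and $\hat u$ at amplitude $\hat\tau$. Since $r$ is convex and increasing on $[0,1]$,

$$|r(x)-r(y)|\le r(1)-r(1-|x-y|)=|x-y|\log\frac e{|x-y|}.$$

The right side is concave and increasing in $|x-y|$. Apply Jensen's inequality and Eq. (4) to the last sum in Eq. (1), and Eqs. (4) and (5) to its other terms. This gives

$$j(\hat\tau)-J(\hat\tau\hat u)=O(\tau^*\sqrt\zeta\,LN).$$

If $\hat\tau<(1-\zeta)\tau^*$, then Eq. (D3) and the optimality of $\hat\tau\hat u$ imply

$$c'N\big((1-\zeta)\tau^*-\hat\tau\big)\le j(\hat\tau)-j((1-\zeta)\tau^*)\le j(\hat\tau)-J(\hat\tau\hat u).$$

So in all cases $\hat\tau=(1-O(\sqrt\zeta L))\tau^*$, and Eq. (4) gives the bound in part (b).

It follows that $1/\mathrm{MSE}(\hat x_w)$ differs from $1/\mathrm{MSE}(x^*)$ by $O(\sqrt\zeta L^2)=o(1)$. The rounding count in Appendix C applies to $\hat\tau\hat u$ directly.

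**Part (c).** By independence we may condition on $w$ and use Eq. (7). Since $\sum_ib_i=N_0\log W$, it gives $\log\tau_w=\log W-\kappa+o(1)$. Hence $\theta_w=(1+o(1))\min(1,W/\varepsilon_c)$. By part (a) and Theorem 2,

$$\mathrm{MSE}(\hat x_w)=(1+o(1))\frac{\theta_w^2}{4L},$$

which is the stated formula. ∎
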